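# Characterizing and Deciding the Geometric Ergodicity of Two-Variable Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize geometric ergodicity of the two-variable Gibbs sampler when one variable is a scalar and the target density has the form $Fe^{-U}$, with $F$ and $U$ semialgebraic. The other variable may have any dimension. The essential spectral radius of the marginal chain is the largest eigenvalue of a finite matrix, and convergence is subgeometric exactly when a weighted tail probability is asymptotically conserved. An algorithm decides this from the formula for the density. The restriction to a scalar variable is sharp: if both variables have dimension at least two, geometric ergodicity is undecidable, even for positive rational densities.

## 1. Introduction

Consider a probability density $\pi(x,y)$ on $\mathbb R^k\times\mathbb R^l$. The deterministic scan Gibbs sampler (DGS) draws alternately from $\pi_{X|Y}$ and $\pi_{Y|X}$. The random scan Gibbs sampler (RGS) tosses a coin to choose between these updates. Geometric ergodicity of either chain yields a central limit theorem for every function with a moment of order greater than two (Chan and Geyer, 1994). It is the usual justification for reporting Monte Carlo standard errors.

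Tan, Jones and Hobert (2013) paired a drift condition for geometric ergodicity with a test-function condition for its failure. For a family of discrete distributions on a staircase, they showed that one of the two always applies, provided certain limits exist. Their work raises the question of how widely such a complete answer is available.

It has since been shown that the DGS and RGS are geometrically ergodic together (Qin and Jones, 2022). For spectral gaps with more components, see Chlebicka, Łatuszyński and Miasojedow (2023) and Kwon, Jones and Qin (2026). These results do not say which targets give geometric convergence. That question is usually treated by finding sufficient conditions for one model at a time, from Hobert and Geyer (1998) to de la Cruz and Humeniy (2026). Roberts and Rosenthal (1998) gave subgeometric examples with uniform targets, and Papaspiliopoulos and Roberts (2008) classified samplers for certain linear hierarchical models by the tails of their errors.

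We study all densities
$$\pi(x,y)\propto F(x,y)e^{-U(x,y)},\qquad F\ge0\text{ and }U\text{ semialgebraic}.\tag{1}$$
This class contains products of normal, gamma, beta, Student, Laplace and inverse Gaussian factors with fixed rational shape parameters. It allows polynomial constraints on the support. We prove three results.

1. If $k=1$, the sampler is geometrically ergodic if and only if a finite matrix, formed from limits of one-step transition probabilities, has spectral radius below one. These limits always exist. Whenever convergence is subgeometric, indicators of finitely many tails satisfy the test-function condition of Tan, Jones and Hobert (Theorems 1 and 2).
2. If $k=1$, an algorithm decides geometric ergodicity from $F$ and $U$ (Theorem 3).
3. If $k=l=2$, no such algorithm exists, even for a single one-parameter family of positive rational densities (Theorem 4).

Thus the problem is decidable exactly when $\min(k,l)=1$. We make no claim that the algorithm is efficient.

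Several tools are borrowed. Limiting transition laws in the tails come from extreme value theory (Perfekt, 1994). Wu (2004) relates drift functions to the essential spectrum. Resolution of singularities is a standard route to asymptotics of integrals (Watanabe, 2009). Earlier undecidability theorems concern stability of constrained random walks (Gamarnik, 2002) and spectral gaps of quantum lattice systems (Cubitt, Pérez-García and Wolf, 2015).

Section 2 gives background and Section 3 proves the criterion. Section 4 applies it to (1), and Section 5 constructs the undecidable family.

## 2. Background and Notation

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

### 2.1 Two-variable Gibbs samplers

Throughout, the chains are assumed irreducible. A chain is *geometrically ergodic* if there is $\rho<1$ such that its total variation distance from $\pi$ is $O(\rho^n)$ from $\pi$-almost every starting point. Otherwise it is *subgeometric*.

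Let $(X_0,Y)\sim\pi$ and draw $X_1$ from $\pi_{X|Y}(\cdot|Y)$. The pair $(X_0,X_1)$ is exchangeable. Write $E_x$ for expectation given $X_0=x$, and put $Pf(x)=E_xf(X_1)$. The operator $P$ is self-adjoint and nonnegative on $L^2(\pi_X)$. Let $\|P\|$ be its norm on functions of mean zero.

**Lemma 1.** *The following are equivalent: the DGS is geometrically ergodic; the RGS is geometrically ergodic; $\|P\|<1$; there is $C<\infty$ such that, for $(X,Y)\sim\pi$ and all bounded $f,g$,*
$$\operatorname{Var}g(Y)\le C\,E(f(X)-g(Y))^2.\tag{2}$$

This is known. Each statement says that the maximal correlation of $X$ and $Y$ is less than one; see Qin and Jones (2022, Lemmas 3.2 and 3.4, Proposition 3.5 and Theorem 4.1). We therefore speak simply of *the sampler*.

### 2.2 Semialgebraic functions

A function is *semialgebraic* if its graph is a finite Boolean combination of sets given by polynomial inequalities. Claims about computation assume that the input polynomials have algebraic coefficients. All other claims allow real coefficients. We use three standard facts.

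**(S1)** First-order formulas over the ordered field $\mathbb R$ define semialgebraic sets. When their coefficients are algebraic, their truth is decidable, and a formula with a real solution has an algebraic one. Cell decompositions are computable. A semialgebraic function of $\tau>0$ has a Puiseux expansion at $0$. See Bochnak, Coste and Roy (1998).

**(S2)** There is an o-minimal structure containing the semialgebraic functions, $\exp$, and the antiderivatives of its continuous one-variable functions (Speissegger, 1999). Call its functions *definable*. They are closed under composition, and a definable function of one variable has one-sided limits in $[-\infty,\infty]$.

**(S3)** Let $G(w,t)$ be semialgebraic on $\mathbb R^n\times\mathbb R$, and let $\epsilon>0$. There is a finite semialgebraic partition on each piece of which
$$G=a(w)|t-\theta(w)|^r u(w,t),$$
with $a,\theta,u$ semialgebraic, $r$ rational and $|u-1|<\epsilon$ (van den Dries and Speissegger, 2002). By (S1), such data can be found by enumeration and verification.

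Call a function on $(0,1)^d$ *monomial* if it is zero or equals $z^au(z)$, where $a\in\mathbb Z^d$ and $u$ is continuous and nowhere zero on $[0,1]^d$.

**Lemma 2.** *Let finitely many semialgebraic functions of $(x,y)\in\mathbb R\times\mathbb R^l$ be given, and put $d=l+1$. One can compute finitely many semialgebraic diffeomorphisms, called charts, from $(0,1)^d$ onto open sets covering all but a null set, such that on each chart:*

1. *the given functions and the Jacobian determinant are monomial;*
2. *$x=p\pm\kappa z^b$ or $x=\pm(\kappa z^b)^{-1}$, where $\kappa>0$ and $b\ne0$ is a vector of nonnegative integers.*

*Proof.* Off an algebraic hypersurface, each given function is a continuous root of a square-free polynomial with coefficients in $\mathbb R[x,y]$. Work on $(\mathbb P^1)^d$. Apply resolution of singularities (Hironaka, 1964) to these hypersurfaces, the nonzero coefficients, the discriminants and the divisor at infinity. Together with the exceptional divisor they become a divisor with simple normal crossings.

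By generic smoothness, all but finitely many fibers of $x$ are transverse to every stratum. Resolve the remaining fibers by blow-ups centered in them. Every real point now has semialgebraic analytic coordinates in which the divisor lies in the coordinate hyperplanes, and in which $x-p$ or $1/x$ is $\pm z^b$. Here we have absorbed a unit into one coordinate.

On each orthant substitute $z_i^N$ for $|z_i|$. The Abhyankar–Jung theorem says that a monic polynomial with analytic coefficients, whose discriminant is a monomial times a unit, has analytic roots after such a substitution (Parusiński and Rond, 2012). Apply it after multiplying the roots by the leading coefficient. The product of the nonzero roots is a monomial times a unit, so each of them is too.

Compactness gives a finite cover by small boxes, which we rescale. For fixed exponents the required properties are first-order, so (S1) lets us find the charts by enumeration. ∎

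**Lemma 3.** *Let $G\ge0$ and $U$ be semialgebraic in $(w,t)$, and put $M(w)=\int Ge^{-U}dt$. The set $\{M<\infty\}$ is semialgebraic. On this set:*

1. *for every $\epsilon>0$, $M$ is within a factor $1+\epsilon$ of a definable function;*
2. *one can compute finitely many semialgebraic functions $a_j\ge0$, $B_j\ge2$ and $W_j$ such that $M\asymp\sum_j a_j(\log B_j)e^{-W_j}$.*

*Proof.* Split into cells on which $U$ is either constant in $t$ or has a nonzero continuous $t$-derivative. In the second case use $U$ as the variable of integration. By (S3), $M$ is within any prescribed factor greater than one of a finite sum of terms
$$ae^{-W}\int_c^d s^re^{\sigma s}\,ds,\qquad\sigma\in\{0,1,-1\},\quad 0\le c<d\le\infty,$$
where $a,W,c,d$ are semialgebraic in $w$. This identifies $\{M<\infty\}$, and (S2) gives part 1.

For part 2, split each integral at $s=1$. If $\sigma=0$ or $s\le1$, drop the exponential. The remaining integral is semialgebraic unless $r=-1$, when it is
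$$\log(d/c)\asymp\min(1,d/c-1)\log(1+d/c).$$
If $\sigma\ne0$ and $c\ge1$, the integral is comparable to $\min(1,d-c)s_0^re^{\sigma s_0}$, where $s_0$ is the endpoint maximizing $\sigma s$. ∎

## 3. A Necessary and Sufficient Condition for Geometric Ergodicity

Let $k=1$. Suppose that $\pi_X$ is positive on, and carried by, a finite union $\mathsf X$ of disjoint open intervals. Each interval has two *ends*, which may be finite or infinite. For each end $e$, choose an open subinterval $N_e$ adjacent to it, with the $N_e$ disjoint. For $x\in N_e$, let $T(x)$ be the $\pi_X$-probability of the interval between $x$ and $e$.

Call $\pi$ *regular* if $\mathsf X$ can be chosen so that the following hold.

**(R1)** The map $x\mapsto\pi_{Y|X}(\cdot|x)$ is continuous in total variation on $\mathsf X$.

**(R2)** For all ends $e,e'$ there is a measure $\nu_{ee'}$ on $[0,\infty)$ such that, for every continuous compactly supported $h$ on $[0,\infty)$,
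$$\lim_{x\to e}E_x\big[h\big(T(X_1)/T(x)\big);\,X_1\in N_{e'}\big]=\int h\,d\nu_{ee'}.$$

Define the *tail matrix* $A$ and the escape probabilities $\delta_e$ by
$$A_{ee'}=\int\rho^{-1/2}\,\nu_{ee'}(d\rho),\qquad\delta_e=1-\sum_{e'}\nu_{ee'}([0,\infty)).$$

**Lemma 4.** *No $\nu_{ee'}$ has an atom at zero. The matrix $A$ is finite and symmetric, and for every vector $v$,*
$$|v|^2-v^{\mathsf T}Av=\sum_e\delta_ev_e^2+\frac12\sum_{e,e'}\int(v_e-v_{e'}\rho^{-1/2})^2\,\nu_{ee'}(d\rho).\tag{3}$$

*Proof.* The image under $T$ of $\pi_X$ restricted to $N_e$ has density one near zero. Hence
$$\nu_{ee'}([0,\rho))\le\liminf_{t\to0}t^{-1}\Pr\big(X_0\in N_e,\ T(X_0)\le t,\ X_1\in N_{e'},\ T(X_1)\le\rho t\big)\le\rho,$$
which excludes an atom at zero. For continuous $\phi$ with compact support in $(0,\infty)^2$, dominated convergence gives
$$t^{-1}E\big[\phi(T(X_0)/t,T(X_1)/t);\,X_0\in N_e,X_1\in N_{e'}\big]\to\iint\phi(a,\rho a)\,da\,\nu_{ee'}(d\rho).$$
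By exchangeability the limit also equals $\iint\phi(\rho a,a)\,da\,\nu_{e'e}(d\rho)$. Taking $\phi(a,a')=\phi_1(a)h(a'/a)$ yields
$$\int h(\rho)\,\nu_{ee'}(d\rho)=\int\rho^{-1}h(1/\rho)\,\nu_{e'e}(d\rho),$$
and this extends to all Borel $h\ge0$. The choice $h=\rho^{-1}$ shows that $\int\rho^{-1}d\nu_{ee'}$ is the mass of $\nu_{e'e}$, so $A$ is finite. The choice $h=\rho^{-1/2}$ gives symmetry. Expanding the square gives (3). ∎

Let $\lambda(A)$ denote the largest eigenvalue of $A$.

**Theorem 1.** *If $\pi$ is regular, the essential spectral radius of $P$ equals $\lambda(A)$. Moreover, the following are equivalent.*

*(a) The sampler is subgeometric.*

*(b) $\lambda(A)=1$.*

*(c) There are a nonempty set $\mathcal C$ of ends and constants $c_e>0$ with the following property. Put $u=c_eT$ on $N_e$ for $e\in\mathcal C$, and $u=1$ elsewhere. Then, given $X_0=x$,*
$$u(X_1)/u(x)\to1\quad\text{in probability as }x\to e,\text{ for each }e\in\mathcal C.$$

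*Under (c), the standardized indicators $h_t$ of $\{u\le t\}$ satisfy $E[\operatorname{Var}(h_t(X)|Y)]\to0$ as $t\to0$.*

*Proof.* We first show that $1_KP$ is a compact operator for every compact $K\subset\mathsf X$. By (R1), the functions $\pi_{Y|X}(\cdot|x)/\pi_Y$, $x\in K$, are uniformly integrable under $\pi_Y$. They form the kernel of $g\mapsto1_KE[g(Y)|X]$. Truncating this kernel at a high level gives a Hilbert–Schmidt operator. The remainder has row integrals at most $\epsilon$ and column integrals at most one, so its norm is at most $\sqrt\epsilon$. This operator is therefore compact, and so is $1_KP$.

Now fix $\lambda>\lambda(A)$. The vector $v=(\lambda I-A)^{-1}\mathbf 1$ is positive and satisfies $Av<\lambda v$ coordinatewise. Put $V=v_eT^{-1/2}$ on $N_e$ and $V=1$ elsewhere. Let $\chi(x,x')$ be $V(x')/V(x)$ truncated to $[1/M,M]$, so that $\chi(x',x)=1/\chi(x,x')$. By (R2), for large $M$,
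$$\limsup_{x\to e}E_x\chi(x,X_1)\le M^{-1}+(Av)_e/v_e<\lambda.$$
Thus $E_x\chi(x,X_1)\le\lambda$ off a compact set $K$. If $f$ vanishes on $K$, exchangeability and the inequality $2ab\le\chi a^2+b^2/\chi$ give
$$\langle f,Pf\rangle\le E[f(X_0)^2\chi(X_0,X_1)]\le\lambda\|f\|^2.$$
Since $P-1_{K^c}P1_{K^c}$ is compact, the essential spectral radius is at most $\lambda$, and hence at most $\lambda(A)$.

For the reverse inequality, let $v\ge0$ be a unit eigenvector for $\lambda(A)$. Put $f_t=v_eT^{-1/2}1\{t/L<T<t\}$ on $N_e$, and $f_t=0$ elsewhere. For small $t$ we have $\|f_t\|^2=\log L$, and $f_t\to0$ weakly. By Fatou's lemma,
$$\liminf_{t\to0}\frac{\langle f_t,Pf_t\rangle}{\|f_t\|^2}\ge\sum_{e,e'}v_ev_{e'}\int\rho^{-1/2}\Big(1-\frac{|\log\rho|}{\log L}\Big)_+\nu_{ee'}(d\rho).$$
The right side tends to $\lambda(A)$ as $L\to\infty$. This proves the first assertion.

By irreducibility, one is not an eigenvalue of $P$ on functions of mean zero. Lemma 1 now shows that (a) and (b) are equivalent.

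By (3) and the Perron–Frobenius theorem, (b) holds if and only if the right side of (3) vanishes for some nonzero $v\ge0$. Let $\mathcal C$ be the support of $v$ and put $c_e=v_e^{-2}$. Vanishing means that, for each $e\in\mathcal C$, we have $\delta_e=0$, $\nu_{ee'}=0$ for $e'\notin\mathcal C$, and $\nu_{ee'}$ is concentrated at $c_e/c_{e'}$ for $e'\in\mathcal C$. This is (c).

Finally, let $S=\{u\le t\}$ with $t$ small. Given $X_0\in S$, the variable $u(X_0)/t$ is uniform on $(0,1)$. Hence (c) gives
$$E[\operatorname{Var}(1_S(X)|Y)]=\Pr(X_0\in S,\ X_1\notin S)=o(\pi_X(S)).\qquad∎$$

The last assertion is the hypothesis of Proposition 2 of Tan, Jones and Hobert (2013). For regular targets, it suffices to check that hypothesis on indicators of finite unions of tails.

**Example 1.** Let $\pi\propto(1+y^2)^{-a}(1+(x-y)^2)^{-b}$ with $a,b>1/2$, so that $X$ is $Y$ plus independent noise. Given $X=x\to\pm\infty$, either $Y-x$ or $Y$ stays of order one. The first alternative has limiting probability $1$, $1/2$ or $0$ according as $a<b$, $a=b$ or $a>b$. Accordingly $A$ is $I$, $I/2$ or $0$. The sampler is geometrically ergodic if and only if $a\ge b$, and $P$ is compact if and only if $a>b$.

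**Example 2.** Let $Y$ be Cauchy and let $Z$ be independent with density proportional to $(1+z^2)^{-2}$. Fix $c\ne0$, and let $X$ equal $Y+Z$ or $cY+Z$ with equal probabilities. Given a large $X=x$, the variable $Y$ is near $x$ or $x/c$, with odds $1:|c|$. Thus $T(X_1)/T(x)$ tends to $1$, $1/|c|$ or $|c|$, with probabilities $\frac12$, $\frac1{2(1+|c|)}$ and $\frac{|c|}{2(1+|c|)}$. It follows that
$$\lambda(A)=\frac12+\frac{\sqrt{|c|}}{1+|c|}.$$
The sampler is subgeometric exactly when $c=\pm1$. At $c=-1$ it leaves each tail with limiting probability $1/2$, so $\mathcal C$ must contain both ends.

## 4. Semialgebraic Targets with a Scalar Variable

In this section $k=1$ and $\pi$ has the form (1).

### 4.1 Existence of the tail matrix

After changing $F$ on a null set, we may assume that $\{F>0\}$ is open and that $F$ and $U$ are continuous on it. On its projection to the $x$-axis define the semialgebraic function
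$$W(x)=\inf\{U(x,y):F(x,y)>0\}.$$
Suppose $W(x)=-\infty$. By (S1) there is $N$ such that, for all large $L$, the set $\{y:U<-L,\ F>L^{-N}\}$ contains a ball of radius $L^{-N}$. Then $\pi_X(x)=\infty$. Such $x$ form a null semialgebraic set, which is finite, and we discard it. Put $\tilde U=U-W\ge0$ on $\{F>0\}$ and $\tilde U=0$ elsewhere.

**Integration on a chart.** Apply Lemma 2 to a list of functions including $F$, $1+\tilde U$ and $1+F+|y|^2$. Discard the charts on which $F=0$. Where charts overlap, divide the mass equally among them.

Fix a chart. Write $\tau=\kappa z^b$, which is $|x-p|$ or $1/|x|$, and put $\xi_i=-\log z_i$ and $\Lambda=\log(\kappa/\tau)$. Up to a factor bounded above and below, the chart's share of $\pi\,dx\,dy$ is
$$e^{-W}z^ae^{-\tilde U}d\xi.$$
All exponents of $1+\tilde U$ are nonpositive. Let $J$ be the set of coordinates whose exponent is negative. If $i\notin J$ and $b_i=0$, integrability in $\xi_i$ forces $a_i>0$.

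Suppose first that some $i\notin J$ has $b_i>0$. Let $\alpha$ be the minimum of $a_i/b_i$ over these $i$, and let $I$ be the set of minimizers. Put $\Lambda'=\Lambda-\sum_{i\notin I}b_i\xi_i$, and write
$$\xi_i=w_i\Lambda'/b_i\quad(i\in I),\qquad w_i>0,\quad\sum_{i\in I}w_i=1.$$
Then $\omega=(w,\xi_{I^c})$ parametrizes the fiber over $x$. For fixed $\omega$ we obtain a definable curve $\tau\mapsto y(\tau,\omega)$. The chart's share of $\int H(x,y)\pi(x,y)\,dy$ is
$$e^{-W(x)}\Big|\frac{d\tau}{dx}\Big|\,\tau^{\alpha-1}\Lambda^{|I|-1}\int H(x,y(\tau,\omega))\,G(\tau,\omega)\,d\omega,\tag{4}$$
where
$$G\asymp1\{\Lambda'>0\}(\Lambda'/\Lambda)^{|I|-1}e^{-\tilde U}\prod_{i\notin I}z_i^{a_i-\alpha b_i}.$$
The exponents in this product are positive for $i\notin I\cup J$, and $e^{-\tilde U}$ decays faster than any power of the coordinates in $J$. Hence $G$ has an integrable bound independent of $\tau$. For each $\omega$ it has a positive limit as $\tau\to0$, by (S2).

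Suppose instead that every $i$ with $b_i>0$ lies in $J$. Take $I=\{i\}$ for one such index, and $\alpha=a_i/b_i$. Formula (4) still holds. Now $e^{-\tilde U/2}\lesssim\tau^N$ for every $N$, so $\int G\,d\omega=O(\tau^N)$. Call these charts *negligible*.

**The choice of $\mathsf X$.** Remove the following points from the projection of $\{F>0\}$: the centers $p$ of the charts, the discontinuities of $W$, and the $x$ whose fiber meets the uncovered set or the discontinuity set of $F$ or $U$ in positive measure. These form a computable finite set. Call the remainder $\mathsf X$.

By (4), $\pi_X$ is locally bounded on $\mathsf X$. The same argument bounds $\int\pi(x,y)(1+F+|y|^2)^\epsilon dy$ for small $\epsilon>0$, because the inequalities $a_i>0$ survive a small perturbation. Since $\pi\lesssim Fe^{-W}$, the functions $\pi(x,\cdot)$ are locally uniformly integrable and tight. They are continuous in $x$ almost everywhere on each fiber. Vitali's theorem gives (R1).

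At an end $e$ of $\mathsf X$, let $\tau$ be the distance to $e$, or $1/|x|$ if $e$ is infinite.

**Lemma 5.** *Fix an end $e$ and finitely many semialgebraic functions $R_j(x,y)$. There is a probability space $(\Omega,\mu)$ indexing definable curves $y(\tau,\omega)$, with the following properties.*

1. *$\Omega$ is a finite union of pieces $\{(w,\xi_{I^c})\}$, on each of which $\mu$ has a positive density.*
2. *If $H$ is bounded and Borel and has a limit $H_0(\omega)$ along each curve, then $E[H(x,Y)|X=x]\to\int H_0\,d\mu$ as $x\to e$.*
3. *On each piece, $R_j$ is zero or satisfies $R_j\sim R_j^0(\omega)\tau^{L_j(w)}$ along the curves. Here $R_j^0$ has constant sign and $L_j$ is a rational linear form. If $L_j=0$ on a set of positive measure, then $L_j\equiv0$ and $R_j^0$ is a semialgebraic function of $z_{I^c}$.*
4. *$\pi_X(x)|dx/d\tau|\sim C\tau^{\alpha-1}|\log\tau|^\beta e^{-W(x)}$, with $C>0$, $\alpha$ rational and $\beta$ a nonnegative integer.*

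*The pieces, signs, linear forms and exponents are computable, as is $R_j^0$ when $L_j\equiv0$.*

*Proof.* Repeat the chart construction, adding to the list the $R_j$ and the functions $|x-p|$ for all finite ends $p$. A chart not centered at $e$ then stays away from $e$. For $x$ close to $e$, the charts cover almost all of the fiber over $x$.

Some chart at $e$ is not negligible. Indeed, $\{y:F>0,\tilde U<1\}$ is open and nonempty for every $x$, whereas $\tilde U\to\infty$ uniformly on negligible charts as $\tau\to0$.

Among the other charts keep those with the smallest $\alpha$, and among these keep those with the largest $|I|$. They supply the pieces of $\Omega$, and $\mu$ is the normalized limit of $G\,d\omega$. Dominated convergence in (4) proves parts 1, 2 and 4.

Along a curve, $z_i$ is constant for $i\notin I$ and is a constant times $\tau^{w_i/b_i}$ for $i\in I$. So a monomial function with exponent vector $c$ has $L(w)=\sum_{i\in I}c_iw_i/b_i$. This proves part 3. ∎

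By (S1) and integrability, at each end $W$ either has a finite limit or tends to $+\infty$ like a power of $1/\tau$. In the first case call the end *heavy*; then $\alpha>0$, and we put $r(x)=\tau^{-\alpha}$. In the second case call it *light* and put $r(x)=W(x)$. In both cases $r$ is semialgebraic and tends to infinity. Integrating part 4 gives $T\sim\hat T$, where
$$\hat T=\begin{cases}C_e\,r^{-1}(\log r)^{\beta_e}&\text{at a heavy end},\\ C_e\,r^{\gamma_e}(\log r)^{\beta_e}e^{-r}&\text{at a light end}.\end{cases}\tag{5}$$
The exponents are computable. Take the $N_e$ small enough that $r$ is a smooth coordinate and $\hat T$ is decreasing in $r$.

**Theorem 2.** *Every density (1) with $k=1$ is regular. Hence Theorem 1 characterizes the geometric ergodicity of its Gibbs samplers.*

*Proof.* Only (R2) remains. By Lemma 3, the set $\{0<\pi_Y<\infty\}$ is semialgebraic. Including its indicator among the $R_j$ ensures that all curves lie in it. For $\rho>0$ let
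$$H_\rho(x,y)=\Pr\big(X\in N_{e'},\ \hat T(X)\le\rho\hat T(x)\mid Y=y\big).$$
This is a ratio of integrals over intervals with definable endpoints. Apply Lemma 3(1), treating the endpoints as parameters. It shows that $H_\rho$ is a uniform limit of definable functions. By (S2), $H_\rho$ has a limit along every curve.

Consequently, along the curve $\omega$, the conditional law of $\hat T(X)/\hat T(x)$ on $\{X\in N_{e'}\}$ converges vaguely on $[0,\infty)$ to a measure $\nu^\omega$. Lemma 5(2) and $T\sim\hat T$ give (R2), with
$$\nu_{ee'}=\int\nu^\omega\,\mu(d\omega).\tag{6}$$
∎

### 4.2 Deciding the criterion

Numerical approximation of $A$ cannot decide whether $\lambda(A)=1$. Instead we reduce condition (c) to finitely many exact tests.

**Lemma 6.** *Given an end $e$ and a semialgebraic $H(x,x')$ with values in $[0,1]$, one can decide whether $E_xH(x,X_1)\to0$ as $x\to e$.*

*Proof.* The expectation is the conditional mean, given $X=x$, of
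$$\int H(x,x')\pi(x',Y)\,dx'\Big/\int\pi(x',Y)\,dx'.$$
Replace both integrals by the sums in Lemma 3(2). The resulting ratio is bounded and definable. Apply Lemma 5 to all the $a_j$, $B_j$ and $W_i-W_j$. The expectation tends to zero if and only if this ratio tends to zero along almost every curve. Along a given curve, that happens if and only if each term of the numerator is negligible compared with some term of the denominator.

On each piece of $\Omega$, the quotient of two nonzero terms is comparable along a curve to $\tau^{L(w)}|\log\tau|^je^{R}$. Here $j\in\{-1,0,1\}$ is known, and $R$ is either zero or asymptotic to a constant of known sign times $\tau^{L'(w)}$. If $R$ is unbounded, the quotient tends to zero exactly when that sign is negative. Otherwise it tends to zero exactly when $L(w)>0$, or when $L(w)=0$ and $j=-1$.

The set of $w$ for which the ratio tends to zero is therefore given by computable linear inequalities. By (S1), we can decide whether it has full measure. ∎

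Call a nonempty set $\mathcal C$ of ends *matched* if its ends are all heavy or all light and have the same exponents in (5). Given constants $k_e$, positive in the heavy case, define for $x\in N_e$ and $x'\in N_{e'}$ with $e,e'\in\mathcal C$
$$H(x,x')=\begin{cases}1\wedge\Big|\dfrac{k_{e'}r(x')}{k_er(x)}-1\Big|&\text{(heavy)},\\[2ex] 1\wedge|r(x')+k_{e'}-r(x)-k_e|&\text{(light)}.\end{cases}$$
Put $H=1$ elsewhere. By (5), a matched set satisfies (c) if and only if
$$E_xH(x,X_1)\to0\quad\text{as }x\to e,\text{ for every }e\in\mathcal C.\tag{7}$$
The constants correspond through $k_e=1/(c_eC_e)$ in the heavy case and $k_e=-\log(c_eC_e)$ in the light case.

**Lemma 7.** *One can compute a finite set $\mathcal V$ of algebraic numbers with the following property. Suppose (c) holds, $e,e'\in\mathcal C$ and $\nu_{ee'}\ne0$. Then $\{e,e'\}$ is matched. Moreover, $k_e/k_{e'}\in\mathcal V$ in the heavy case, and $k_e-k_{e'}\in\mathcal V$ in the light case.*

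*Proof.* Consider the density of $r(X)$ on $\{X\in N_{e'}\}$, given $Y=y$. It is piecewise smooth, and the sign of its derivative is semialgebraic. We can therefore compute semialgebraic breakpoints $r_1(y),\dots,r_N(y)$ between which it is monotone.

Apply Lemma 5 at $e$ to the functions $r_j(y)/r(x)$ and $r_j(y)-r(x)$. Whenever one of them has $L\equiv0$ on a piece, record the values its limit takes on sets of positive measure. These form a computable finite set of algebraic numbers, since the limit is semialgebraic. Let $\mathcal V$ consist of zero and the values recorded for all pairs of ends.

Under the hypothesis, $\nu_{ee'}$ has an atom at $\rho_0=c_e/c_{e'}$. By (6), so does $\nu^\omega$ for a set of $\omega$ of positive measure. Write $\hat T_{e'}(s)$ for the expression (5) at $e'$ with $r=s$. We claim that, along each such curve, some $j$ satisfies
$$\hat T_{e'}(r_j)/\hat T(x)\to\rho_0.\tag{8}$$
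All these ratios have limits, by (S2). If none has limit $\rho_0$, there is $\delta\in(0,1)$ such that the density is eventually monotone on
$$I_\delta=\big\{s:\big|\log\big(\hat T_{e'}(s)/(\rho_0\hat T(x))\big)\big|\le\delta\big\}.$$
By (5), the derivative of $\log\hat T_{e'}$ varies by a bounded factor on $I_\delta$. Monotonicity then bounds the probability of $I_\epsilon$ by $C\epsilon/\delta$ for $\epsilon<\delta/2$. This contradicts the existence of the atom and proves the claim.

Along a curve satisfying (8), both $r_j$ and $r=r(x)$ grow like powers of $1/\tau$. Now $-\log\hat T$ has order $|\log\tau|$ at a heavy end and grows like a power at a light end. So the two ends have the same type.

If they are heavy, (8) gives $r_j/r\asymp|\log\tau|^{\beta_{e'}-\beta_e}$. Lemma 5(3) forces $\beta_e=\beta_{e'}$, and then $r_j/r\to k_e/k_{e'}$.

If they are light, (8) gives $r_j-r=O(|\log\tau|)$, so $r_j-r$ is bounded by Lemma 5(3). Then (8) forces $\gamma_e=\gamma_{e'}$ and $\beta_e=\beta_{e'}$, and $r_j-r\to k_e-k_{e'}$.

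For some $j$ this limit is attained on a set of positive measure. It therefore belongs to $\mathcal V$. ∎

**Theorem 3.** *There is an algorithm which, given $F$ and $U$ defining a density (1) on $\mathbb R\times\mathbb R^l$ with an irreducible Gibbs sampler, decides whether the sampler is geometrically ergodic.*

*Proof.* Join $e$ and $e'$ when $\nu_{ee'}\ne0$. This relation is symmetric by Lemma 4. If (c) holds, it also holds for a connected component of $\mathcal C$, and that component is matched by Lemma 7. Rescale $u$ so that one $k_e$ equals $1$ in the heavy case, or $0$ in the light case. The other constants are then determined by a spanning tree whose edges are labeled by elements of $\mathcal V$.

The algorithm lists all matched sets, all rooted trees on them, and all such labelings, using positive labels in the heavy case. It tests (7) for each of these finitely many candidates by Lemma 6. By Theorems 1 and 2, the sampler is subgeometric if and only if some candidate passes. ∎

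## 5. An Undecidable Family

When $X$ has two coordinates, one can tend to infinity while the other carries out a computation.

**Theorem 4.** *Let $\mathcal E\subset\mathbb N$ be recursively enumerable. There are a rational function $\Pi(x,y,\theta)$ with rational coefficients and a computable sequence of rationals $\theta_n\in(0,1)$ with the following properties. For each $\theta\in[0,1]$, $\Pi(\cdot,\cdot,\theta)$ is smooth, positive and integrable on $\mathbb R^2\times\mathbb R^2$. Its Gibbs sampler at $\theta=\theta_n$ is geometrically ergodic if and only if $n\in\mathcal E$.*

### 5.1 The construction

The next lemma uses the prime coding of register machines (Minsky, 1967; Conway, 1972). To test a residue, it keeps a copy of an integer in a fractional part. This device is adapted from one-dimensional simulations such as that of Kurganskyy, Potapov and Sancho-Caparrini (2008).

**Lemma 8.** *There are $\phi_0,\dots,\phi_m\in\mathbb Q(t)$, with no poles and with positive derivatives on $[0,1]$, such that:*

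1. *$\phi_0$ maps $[0,1]$ onto itself, and the images $\phi_j([0,1])$, $j\ge1$, are disjoint subintervals of $[0,1]$ that omit $q=\phi_0(1/2)$.*
2. *Call the points $\phi_0^{-1}(\phi_j(t))$, $j\ge1$, the children of $t$. Let $\mathcal O$ consist of $1/2$ and its descendants. For a computable rational sequence $\theta_n\in(0,1)$, we have $\theta_n\in\mathcal O$ if and only if $n\in\mathcal E$.*

*Proof.* Take a register machine that, on input $n$, halts with empty registers if $n\in\mathcal E$ and runs forever otherwise. Assign distinct primes to its registers and its nonhalting instructions. Encode a configuration as the prime of its instruction, if any, times the register primes raised to their contents. The initial code is $N_n=p2^n$ for a fixed prime $p$, and the halting code is $1$.

Let $d$ be the product of all these primes. Let $\mathcal I\subset\{0,\dots,d-1\}$ consist of the residues divisible by exactly one instruction prime. If $N\equiv i\in\mathcal I \pmod d$, one step replaces $N$ by $a_iN$, for a fixed positive rational $a_i$. Note that $1\notin\mathcal I$.

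On $[0,\infty]$ put $h(z)=z/(2z+2)$ and $c(z)=z+h(z)$. Conjugate the maps
$$c(z),\qquad c(z)+d,\qquad i+h(z/a_i)\quad(i\in\mathcal I)$$
by $t=z/(1+z)$, and call the results $\phi_0,\phi_1,\dots,\phi_m$. Their derivatives are positive, including at $t=1$. In the $z$ coordinate the images are $[0,\infty]$, $[d,\infty]$ and the intervals $[i,i+1/2]$. Only the first contains $c(1)=5/4$. This proves part 1. It also shows that each point has at most one parent, and that $z=1$ has none.

If $N=jd+i$ with $i\in\mathcal I$, the $j$th ancestor of $N$ has $c$-value $i+h(N)$, and the next ancestor is $a_iN$. Thus the ancestors of $N_n$ reach $1$ if the machine halts, and continue forever otherwise. Take $\theta_n=N_n/(1+N_n)$. ∎

Choose a small rational $\delta>0$, and put $\Delta=[-\delta,1+\delta]$ and $\Delta_0=[-\delta/2,1+\delta/2]$. We require that all $\phi_j$ be smooth with positive derivative on $\Delta$, and that the $\phi_j(\Delta)$, $j\ge1$, be disjoint and omit $q$. By compactness, there are finitely many increasing affine maps $\psi_i$ with rational coefficients such that:

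- each $\psi_i(\Delta)$ is disjoint from $\bigcup_{j\ge1}\phi_j([0,1])$;
- the intervals $\psi_i(\Delta_0)$ and $\phi_j(\Delta_0)$, $j\ge1$, cover all points within distance one of $\phi_0(\Delta)$.

Write $y=(v,s)$ and $\tilde y=(s,v)$. Set
$$t=-\delta+\frac{1+2\delta}{1+v^2},\qquad\eta(y)=\frac{v^2}{(1+v^2)^3(1+s^2)},\qquad\gamma(x)=\frac1{(1+|x|^2)^2}.$$
Under the measure $d\eta=\eta(y)\,dy$, the pair $(t,s)$ has density proportional to
$$\frac{\sqrt{(t+\delta)(1+\delta-t)}}{1+s^2}\qquad\text{on }\Delta\times\mathbb R.\tag{9}$$

Let $K$ be a large integer. A *link* is one of the pairs $(\phi_0,1)$, $(\phi_j,K)$ with $j\ge1$, or $(\psi_i,1)$. For a link $(\phi,\lambda)$ put
$$k_{\phi,\lambda}(x|y)=(1+s^4)\,\gamma\big((1+s^4)(x_1-\phi(t)),\ x_2-\lambda s\big).$$
This kernel is centered at $(\phi(t),\lambda s)$ and has the same integral as $\gamma$. Define
$$a_\theta(x|y)=k_{\phi_0,1}(x|y)+\sum_{j=1}^mk_{\phi_j,K}(x|y)+\frac{\gamma(x)}{1+s^2(t-\theta)^2},$$
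$$b(x|y)=\gamma(x)+\sum_iw_i(y)k_{\psi_i,1}(x|y),\qquad w_i(y)=\frac{s^4(\psi_i(t)-q)^2}{1+s^4(\psi_i(t)-q)^2},$$
$$\Pi(x,y,\theta)=\eta(y)a_\theta(x|y)+\eta(\tilde y)b(x|\tilde y)+\gamma(x)\gamma(y).$$
This function is rational, smooth and positive. Its $y$-marginal is comparable to $\eta(y)+\eta(\tilde y)+\gamma(y)$, so it is integrable.

Informally, the chain lowers $|s|$ by moving from child to parent. It returns to the center from any point without a parent, except very near $t=1/2$. The last term of $a_\theta$ opens one more exit, at $t=\theta$.

We show that, for $K$ large and independent of $\theta$, the sampler is geometrically ergodic exactly when $\theta\in\mathcal O$. With Lemma 8, this proves Theorem 4. For bounded $f,g$ write
$$D=\iint(f(x)-g(y))^2\,\Pi(x,y,\theta)\,dx\,dy.$$

### 5.2 Geometric ergodicity

Fix a link $(\phi,\lambda)$. Put $d\zeta=x_2^{-2}dx$ and
$$Q(y)=\{x:|x_1-\phi(t)|\le(1+s^4)^{-1},\ |x_2-\lambda s|\le1\},$$
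$$D_G=\int_G\int(f(x)-g(y))^2k_{\phi,\lambda}(x|y)\,dx\,d\eta.$$

**Lemma 9.** *The following hold with $C$ independent of $K$. If $G\subset\{|s|\ge2\}$ and $S\supset Q(y)$ for every $y\in G$, then*
$$\int_Gg^2d\eta\le C\lambda\int_Sf^2d\zeta+CD_G.\tag{10}$$
*If $S\subset\phi(\Delta_0)\times\{|x_2|\ge3\lambda\}$ and $G=\{y:Q(y)\cap S\ne\emptyset\}$, then*
$$\lambda\int_Sf^2d\zeta\le C\int_Gg^2d\eta+CD_G.\tag{11}$$

*Proof.* The kernel $k_{\phi,\lambda}(\cdot|y)$ is at least $4/9$ times the uniform density on $Q(y)$. Consider the joint measure under which $y$ has law $\eta$ restricted to $G$, and $x$ is uniform on $Q(y)$.

For fixed $x$, the admissible $s$ lie in an interval of length $2/\lambda$, and satisfy $1+s^2\asymp x_2^2/\lambda^2$. By (9), the admissible $t$ have weight $O((1+s^4)^{-1})$, with a matching lower bound when $x_1\in\phi(\Delta_0)$. The $x$-marginal density is therefore at most $C\lambda/x_2^2$. In the second case it is also at least $\lambda/(Cx_2^2)$ on $S$.

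Now integrate $g^2\le2f^2+2(f-g)^2$ and $f^2\le2g^2+2(f-g)^2$. ∎

**Proposition 1.** *For $K$ large, the sampler is geometrically ergodic whenever $\theta\in\mathcal O$.*

*Proof.* Constants hidden by $\lesssim$ may depend on $K$ and $\theta$, but not on $f,g$. Subtract a common constant from $f$ and $g$ so that $\int f\gamma=0$. Jensen's inequality gives $g(y)^2\lesssim\int(f(x)-g(y))^2\gamma(x)\,dx$. With $\tilde g(y)=g(\tilde y)$, it follows that
$$\int\tilde g^2d\eta+\int g^2\gamma+\int\frac{g^2\,d\eta}{1+s^2(t-\theta)^2}\lesssim D.\tag{12}$$
To prove (2), it remains to show $\int g^2d\eta\lesssim D$. Inequality (12) already does this on every bounded range of $s$.

Call $p\in[0,1]$ *good* if $\int_{\{|t-p|\le L/s^2\}}g^2d\eta\lesssim D$ for every fixed $L$. By (12), $\theta$ is good. If $p$ is good, (11) for the link $(\phi_0,1)$ gives
$$\int_{\{|x_1-\phi_0(p)|\le L/x_2^2,\ |x_2|\ge M\}}f^2d\zeta\lesssim D\tag{13}$$
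for every fixed $L$ and sufficiently large $M$. If $\phi_0(p)=\phi_j(p')$, then (13) and (10) for the link $(\phi_j,K)$ show that the parent $p'$ is good. Since $\theta\in\mathcal O$, the point $1/2$ is good. Thus (13) controls $f$ on $\{|x_1-q|\le x_2^{-2},\ |x_2|\ge M\}$.

Let $S$ be the part of $\psi_i(\Delta_0)\times\{|x_2|\ge M\}$ outside that set. For large $M$, we have $w_i\ge1/5$ on the corresponding set $G$ in (11). Apply (11) to $f$ and $\tilde g$, and use (12). Together with (13), this gives
$$\int_{\psi_i(\Delta_0)\times\{|x_2|\ge M\}}f^2d\zeta\lesssim D.$$
For $j\ge1$ and $M\ge3K$, (11) gives
$$\int_{\phi_j(\Delta_0)\times\{|x_2|\ge M\}}f^2d\zeta\le\frac CK\Big(\int g^2d\eta+D\Big).$$
These strips cover all boxes $Q(y)$ of the link $(\phi_0,1)$ with $|s|\ge M+1$. Hence (10) and (12) yield
$$\int g^2d\eta\le\frac{mC^2}K\int g^2d\eta+C'D.$$
Take $K>2mC^2$. ∎

### 5.3 Subgeometric convergence

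Let $\Gamma$ bound the derivatives of the maps $\phi_0^{-1}\circ\phi_j$ on a neighborhood of $[0,1]$.

**Proposition 2.** *If $K>m\Gamma$ and $\theta\notin\mathcal O$, the sampler is subgeometric.*

*Proof.* Fix $N$ and let $R\to\infty$. We build rectangles in the $(t,s)$-plane. Level zero consists of
$$[1/2-R^{-3},\,1/2+R^{-3}]\times[R,2R].$$
Level $n+1$ consists of the images of the level-$n$ rectangles under the maps $(t,s)\mapsto(\phi_0^{-1}(\phi_j(t)),Ks)$, $j\ge1$. By (9), level $n$ has $\eta$-mass at most $C(m\Gamma/K)^nR^{-4}$.

Let $g(y)$ indicate that $(t,s)$ lies in a rectangle of level at most $N$. Let $f$ be the indicator of the images of these rectangles under $(t,s)\mapsto(\phi_0(t),s)$. For large $R$ we have $\operatorname{Var}g(Y)\ge cR^{-4}$, with $c>0$ independent of $N$.

We first show that every link satisfies
$$\iint|f(x)-f(\phi(t),\lambda s)|\,k_{\phi,\lambda}(x|y)\,dx\,d\eta=o(R^{-4}).\tag{14}$$
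Write $x=(\phi(t)+Z_1/(1+s^4),\ \lambda s+Z_2)$, where $Z$ has density proportional to $\gamma$. The event $|Z|>R^{3/4}$ has probability $O(R^{-3/2})$. For fixed $s$ and $Z$, the integrand vanishes outside a set of $t$ of length $O(R^{-3})$. So this event contributes $O(R^{-9/2})$.

On the complementary event, a discrepancy requires $s\asymp R$. It also requires the center to be within $O(R^{-13/4})$ of a vertical side of a rectangle, or within $R^{3/4}$ of a horizontal side. These boundary layers have $\eta$-mass $O(R^{-17/4})$. This proves (14), so in estimating $D$ we may replace each link by its center.

The link $(\phi_0,1)$ then contributes zero.

For $j\ge1$, the intervals $\phi_j(\Delta)$ are disjoint and omit $q$. Hence $f(\phi_j(t),Ks)=1$ exactly when $(t,s)$ lies in a rectangle of level at most $N-1$. These links contribute at most $C(m\Gamma/K)^NR^{-4}$.

For large $R$, the center $(\psi_i(t),s)$ can meet only the level-zero part of the support of $f$. There $w_i=O(R^{-2})$. Also, the support of $g$ has area $O(R^{-2})$, and on it $v$ is bounded and $s\asymp R$. Thus $\int\tilde g\,d\eta=O(R^{-6})$. Since $(f-\tilde g)^2\le f+\tilde g$, the links $(\psi_i,1)$ contribute $o(R^{-4})$.

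Finally, $\int f\gamma$ and $\int g\gamma$ are $O(R^{-6})$. The $t$-sides of the rectangles shrink to finitely many points of $\mathcal O$, none of which equals $\theta$. Hence $1/(1+s^2(t-\theta)^2)=O(R^{-2})$ on the support of $g$. All terms containing the factor $\gamma(x)$ therefore contribute $O(R^{-6})$.

We conclude that
$$\limsup_{R\to\infty}\frac D{\operatorname{Var}g(Y)}\le C(m\Gamma/K)^N,$$
with $C$ independent of $N$. Letting $N\to\infty$ shows that (2) fails. ∎

**Corollary 1.** *Geometric ergodicity of the two-variable Gibbs sampler for densities (1) on $\mathbb R^k\times\mathbb R^l$ is decidable if and only if $\min(k,l)=1$. The same holds for the subclass of positive rational densities.*

*Proof.* Maximal correlation is symmetric in $X$ and $Y$, so Theorem 3 covers $\min(k,l)=1$. Otherwise apply Theorem 4 with $\mathcal E$ the halting set, and append independent Cauchy coordinates to $X$ and $Y$. This preserves both rationality and the maximal correlation. ∎
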